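# Limits of approximation for experiment design with few measurements

Claude

*Autonomous unpublished manuscript*

**Abstract**

An exact experiment design selects $q$ measurements from a finite list in order to estimate $p$ parameters. The usual approach is to solve a convex relaxation and round the solution. When $q$ is close to $p$, the known guarantees for A- and E-optimal design lose factors polynomial in $p$.

We show that such losses are unavoidable. For every efficiently computable, polynomially bounded budget $q\ge p$, A-optimal design is NP-hard to approximate within $(1-\epsilon)q/(q-p+1)$. This matches known algorithms, and equals $(1-\epsilon)p$ when $q=p$. For E-optimal design with $q-p\ge\sqrt p$, the known ratio is optimal up to a constant, unless NP ⊆ BPP. With complex data and $q=p$, E-optimal design is NP-hard to approximate within $p^{\log_34}/20$. The underlying example shows that the complex version of the Goreinov–Tyrtyshnikov–Zamarashkin conjecture fails by a power of the dimension. All the hardness results come from one reduction, which converts integrality gaps into hardness. By duality, it also gives the sharp threshold for column subset selection in squared Frobenius norm. We do not determine the threshold for real E-optimal design when $q-p=o(\sqrt p)$.

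## 1 Introduction

This paper concerns the problem

$$
\begin{array}{ll}
\text{minimize} & \Phi_t\left(\sum_{i=1}^M n_iv_iv_i^*\right)\\
\text{subject to} & n_1+\cdots+n_M=q\\
& n_i\in\{0,1,2,\ldots\},
\end{array}\tag{1}
$$

where the test vectors $v_i$ are the columns of a rational $p\times M$ matrix $V$ of rank $p$, and $q\ge p$. The data are real unless we say otherwise. A complex number is called rational if its real and imaginary parts are.

A feasible point is a *design*, and $S=\sum n_iv_iv_i^*$ is its information matrix. The objective $\Phi_t(S)=\|S^{-1}\|_t$ is the Schatten $t$-norm of the error covariance, $1\le t\le\infty$, and is infinite when $S$ is singular. The choices $t=1$ and $t=\infty$ give A-optimal and E-optimal design. We denote the optimal value by $\mathrm{opt}_t(V,q)$, and call $r=q-p$ the *surplus*. A design with $r=0$ is *saturated*.

Dropping integrality gives a convex problem. Vandenberghe, Boyd and Wu [VBW96, §2.6] take this step, on the grounds that $q$ is large, and obtain semidefinite programs for the A and E criteria and a determinant maximization problem for the D criterion. We ask what happens when $q$ is not large, and whether some other tractable formulation could do better there.

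The *integrality gap* $\gamma_t(p,r)$ is the supremum, over real instances with $q=p+r$, of the ratio between the optimal values of (1) and its relaxation.

### Rounding

For the D criterion, rounding loses at most a factor $e$ per parameter at every budget (see Singh and Xie [SX20]). The A and E criteria behave differently. Nikolov, Singh and Tantipongpipat [NST22] round the A-optimal relaxation with ratio

$$
\frac{q}{r+1}.\tag{2}
$$

Lau, Wang and Zhou [LWZ24, Theorem 1.1 and (3.1)] show that, for any probability vector $\lambda$ with $\bar S=\sum\lambda_iv_iv_i^T>0$, some design of size $q\geq p$ satisfies

$$
S\ \ge\ \left(\sqrt q-\sqrt{p-1}\right)^2\bar S.\tag{3}
$$

(Inequalities between matrices refer to the semidefinite order.) Their algorithm therefore has ratio at most

$$
\frac{4q^2}{(r+1)^2}\tag{4}
$$

for E-optimal design. For saturated designs, (2) and (4) are of order $p$ and $p^2$.

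### Hardness

Large integrality gaps do not exclude better algorithms of another kind, and the published hardness results known to us are much weaker than (2) and (4). NP-hardness of related exact problems is proved by Çivril and Magdon-Ismail [ÇM09] and by Černý and Hladík [ČH12]. Saturated A-optimal design is NP-hard to approximate within some constant greater than one [NST22]. Bansal and Xu [BX26] obtain strong inapproximability when partition constraints are added to (1).

### Well-conditioned submatrices

Saturated E-optimal design is closely tied to a question in linear algebra. Let $U$ be a $d\times n$ matrix with orthonormal rows. By Cramer's rule, a $d\times d$ submatrix with maximum absolute determinant has $\sigma_{\min}^2\ge 1/(d(n-d)+1)$. Goreinov, Tyrtyshnikov and Zamarashkin [GTZ97] conjectured that, for real $U$, some $d\times d$ submatrix has

$$
\sigma_{\min}^2\ge 1/n.\tag{5}
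$$

Applied to a list of test vectors with repetitions, (5) would give $\gamma_\infty(p,r)\le q$. Whether $\gamma_\infty(p,0)$ is of order $p$ or $p^2$ is an open question of [LWZ24]. For complex matrices, (5) is known to fail by a constant factor; see Nesterenko [Nes24].

We state our results in §2. The reduction is described in §3 and §4, and applied to four families of examples in §5. Column subset selection is treated in §6. Two technical arguments are given in the appendices.

## 2 Main results

We fix a *budget rule* $r=r(p)$: a nonnegative integer that is bounded by a polynomial in $p$ and computable in time polynomial in $p$. An algorithm *approximates within $\alpha$* if, on all instances with sufficiently large $p$ and $q=p+r(p)$, it returns a number between the optimal value and $\alpha$ times that value. Lower bounds for this task also apply to finding good designs. Theorems 1–4 remain true if repeated measurements are forbidden.

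**Theorem 1** *For every budget rule, every $t\in[1,\infty]$, and every $\epsilon>0$, it is NP-hard to approximate (1) within $(1-\epsilon)q/(r+1)$.*

Together with (2), this determines the approximability of A-optimal design, including the leading constant.

**Theorem 2** *There is an absolute constant $c>0$ such that, for every budget rule, no polynomial-time algorithm approximates E-optimal design within $cq^2/(q+r^2)$, unless* NP ⊆ BPP.

For $r\ge\sqrt p$ this matches (4) up to a constant. For smaller $r$ the bound is of order $p$, which is the right order for estimating the optimal value if (5) holds. The next result does not require the integrality gap to be known.

**Theorem 3** *For every budget rule and every $t\in[1,\infty]$, no polynomial-time algorithm approximates (1) within $\frac16\gamma_t(\lfloor p/2\rfloor,r(p))$, unless* NP ⊆ P/poly.

Thus, apart from a factor six and a halving of the dimension, the convex relaxation is as good as any efficient estimate. This resembles Raghavendra's theorem on constraint satisfaction [Rag08], but the proof is unrelated and does not use unique games.

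**Theorem 4** *Let $\theta=\log_34=1.2618\ldots$*

*(a) For $n=3^\nu$, $\nu\ge1$, and $d=(n+1)/2$, there is a complex $d\times n$ matrix with orthonormal rows in which every $d\times d$ submatrix has $\sigma_{\min}^2\le2n^{-\theta}$.*

*(b) Saturated E-optimal design with complex data is NP-hard to approximate within $p^\theta/20$.*

Over the complex numbers, then, E-optimal design is harder to approximate than A-optimal design by a power of $p$. Part (a) also shows that an argument valid for complex matrices cannot prove (5), even up to logarithmic factors.

## 3 Nuisance parameters

The idea of the reduction is to add $k$ nuisance parameters to a given design problem. All the original measurements become confounded with one linear combination $a$ of these parameters. We then supply very accurate auxiliary measurements of the nuisance parameters alone.

If a given Boolean formula is satisfiable, a few auxiliary measurements determine the confounding term, and the rest of the budget is available for the original problem. If not, at least $k$ auxiliary measurements are needed.

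We start from the following theorem of Guruswami and Raghavendra [GR09]. For every $\delta>0$ it is NP-hard, given a system of linear equations with integer coefficients, to distinguish between these cases:

- some integer vector satisfies at least a fraction $1-\delta$ of the equations;
- no real vector satisfies more than a fraction $\delta$ of them.

Below, $G_T$ denotes the submatrix of $G$ with column set $T$.

**Lemma 1** *Fix a rational $\epsilon\in(0,1/10]$. There is a polynomial $\pi$ with the following property. Given a formula $\varphi$ and an integer $k\ge\pi(|\varphi|)$, one can construct, in time polynomial in $k$ and $|\varphi|$, a vector $a\in\mathbf Z^k$ and a matrix $G\in\mathbf Z^{k\times m}$, with $k\le m\le(1+\epsilon)k$, such that for $s=\lfloor\epsilon k\rfloor$:*

*(i) If $\varphi$ is satisfiable, there is a set $T$ of $s$ columns such that $a$ lies in the range of $G_T$ and the first $s$ rows of $G_T$ are independent.*

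*(ii) If $\varphi$ is unsatisfiable, $a$ is not a linear combination of fewer than $k$ columns of $G$.*

**Proof.** Apply [GR09] with $\delta=\epsilon/3$, and let $m_0$ be the number of equations. We require $k\ge2m_0/\epsilon$. Repeat the whole system until the number $m$ of equations first satisfies $(1-\delta)m\ge k$. Then

$$
k\le m\le k/(1-\delta)+m_0\le(1+\epsilon)k.
$$

Write the repeated system as $Hz=h$. Compute an integer matrix $W=[w_1\ \cdots\ w_m]$ whose nullspace is the range of $H$, and put $w_0=Wh$. The vector $w_0$ lies in the range of $W_T$ exactly when some $z$ satisfies all the equations outside $T$.

In the unsatisfiable case this requires $|T|\ge k$. In the satisfiable case it holds for some $T$ with $|T|\le\delta m\le\epsilon k$. We may take the columns of this $W_T$ to be independent. Since $\operatorname{rank}W\ge m-m_0\ge s$, we may also enlarge $T$ to exactly $s$ independent columns.

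Appendix A constructs an integer matrix $\Gamma$ with $k$ rows such that, whenever $j\le k$ of the vectors $w_0,\ldots,w_m$ are independent, so are their images under the first $j$ rows of $\Gamma$. Set $G=\Gamma W$ and $a=\Gamma w_0$. Property (i) follows at once. For (ii), let $|T|<k$, and apply the property of $\Gamma$ to $w_0$ together with a maximal independent set of columns of $W_T$. ∎

Linear degeneracy was used as a source of hardness for subdeterminant problems by Khachiyan [Kha95]. The passage from $W$ to $G$ is a deterministic matroid truncation, as studied by Lokshtanov, Misra, Panolan and Saurabh [LMPS18].

## 4 The reduction

**Theorem 5** *Let $\epsilon$, $\varphi$, $k$, $m$ and $s$ be as in Lemma 1, and let $r\ge0$. Let $U$ be a real or complex rational $d\times n$ matrix of rank $d$, where*

$$
n=d+r+k-s.
$$

*In polynomial time one can construct a rational matrix $V$ over the same field, with $p=d+k$ rows and $n+m$ columns, such that the following hold for $q=p+r$ and all $t\in[1,\infty]$.*

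*(a) If $\varphi$ is satisfiable, some design of size $q$ without repetitions has*

$$
\Phi_t(S)\le(1+\epsilon)\,\Phi_t(UU^*).
$$

*(b) If $\varphi$ is unsatisfiable, then for every nonsingular design of size $q$, the leading $d\times d$ block $C$ of $S^{-1}$ satisfies*

$$
\Phi_t(S)\ge\|C\|_t\ge\mathrm{opt}_t(U,d+r).
$$

In the first case we can effectively use all $n$ columns of $U$. In the second we can use only $d+r$.

### Construction

Let $f=e_1^TU$ be the first row of $U$. Since $n-d\ge k-s$, we can compute a rational $(k-s)\times n$ matrix $N$ of full row rank with $NU^*=0$. Write

$$
U^\dagger=U^*(UU^*)^{-1},\qquad N^\dagger=N^*(NN^*)^{-1},\qquad J=\begin{bmatrix}0\\ I_{k-s}\end{bmatrix}\in\mathbf R^{k\times(k-s)}.
$$

Fix also one nonsingular $d\times d$ submatrix $U_B$.

The analysis uses some further quantities, which the reduction does not need to find.

- If $T$ is as in Lemma 1(i), then $a=G_Ty$ for some $y$, and $[J\ \ G_T]$ is nonsingular. Hence $JP_1+G_TP_2=I$ for unique $P_1,P_2$.
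- If $a$ is outside the range of $G_T$, there is a real $\zeta$ with $\zeta^TG_T=0$ and $\zeta^Ta=1$.

By Cramer's rule, all of these can be taken with polynomial bit length, uniformly in $T$. We can therefore compute an integer $\beta\ge\max\{q,9/\epsilon\}$ of polynomial bit length that bounds the Frobenius norms of

$$
y,\quad \zeta,\quad P_1,\quad P_2,\quad U,\quad U_B^{-1},\quad N,\quad N^\dagger.
$$

Define

$$
V=\begin{bmatrix}U&0\\ \beta^8af+\beta^4JN&\beta^{11}G\end{bmatrix}.\tag{6}
$$

We call the last $m$ columns *auxiliary*.

### The satisfiable case

Select the first $n$ columns and the auxiliary columns in $T$. This gives a submatrix $\tilde V$ with $n+s=q$ columns. Put

$$
X=\begin{bmatrix}U^\dagger&\beta^{-4}N^\dagger P_1\\ -\beta^{-3}ye_1^T&\beta^{-11}P_2\end{bmatrix}.
$$

The identities $UN^\dagger=0$, $fN^\dagger=0$, $NU^\dagger=0$ and $fU^\dagger=e_1^T$ give $\tilde VX=I$. Thus $S=\tilde V\tilde V^*$ is nonsingular. Since $\tilde V^*S^{-1}\tilde V$ is an orthogonal projection,

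$$
S^{-1}=X^*\tilde V^*S^{-1}\tilde VX\le X^*X.
$$

Each block of $X$ other than $U^\dagger$ has Frobenius norm at most $\beta^{-2}$, whereas $\|U^\dagger\|_{2t}\ge\beta^{-1}$. Therefore

$$
\Phi_t(S)^{1/2}\le\|X\|_{2t}\le\|U^\dagger\|_{2t}+3\beta^{-2}\le(1+\epsilon/3)\|U^\dagger\|_{2t}.
$$

Since $\|U^\dagger\|_{2t}^2=\Phi_t(UU^*)$, this proves (a).

### The unsatisfiable case

Consider any nonsingular design of size $q$, with repetitions allowed.

Suppose first that it contains at least $k$ auxiliary measurements. It then contains at most $d+r$ others. The leading block $S_{11}$ of $S$ is thus the information matrix of at most $d+r$ columns of $U$. Since $C\ge S_{11}^{-1}$, statement (b) follows.

Suppose next that it contains fewer than $k$ auxiliary measurements, with index set $T$. By Lemma 1(ii) we can choose $\zeta$ as above. For $z=(e_1,-\beta^{-8}\zeta)$ we have

$$
z^*V=\begin{bmatrix}-\beta^{-4}\zeta^TJN&\ -\beta^3\zeta^TG\end{bmatrix}.
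$$

The first $n$ entries have modulus at most $\beta^{-2}$, and the selected auxiliary entries vanish. Hence $z^*Sz\le q\beta^{-4}\le\beta^{-3}$. The first entry of $z$ is one, so the Cauchy–Schwarz inequality gives

$$
\|C\|_t\ge e_1^TS^{-1}e_1\ge\frac1{z^*Sz}\ge\beta^3\ge\|U_B^{-1}\|_F^2\ge\mathrm{opt}_t(U,d+r).
$$

This completes the proof of Theorem 5. ∎

If $V$ has rank less than $p$, part (a) shows that $\varphi$ is unsatisfiable. We may therefore assume from now on that $V$ has full row rank.

## 5 Examples and applications

Theorem 5 separates satisfiable from unsatisfiable formulas by a factor $\rho/(1+\epsilon)$, where

$$
\rho=\rho_t(U,r)=\frac{\mathrm{opt}_t(U,d+r)}{\Phi_t(UU^*)}.
$$

To prove Theorems 1–4 it remains to choose $U$. In each case $p$ is a sufficiently large polynomial in $|\varphi|$, and $k=p-d$.

### 5.1 One parameter of interest

Take $d=1$ and $U=[1\ \cdots\ 1]$. Then $\Phi_t(UU^T)=1/n$ and $\mathrm{opt}_t(U,r+1)=1/(r+1)$. Since $n=q-s\ge(1-\epsilon)q$, the separation is at least

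$$
\frac{1-\epsilon}{1+\epsilon}\cdot\frac q{r+1}.
$$

As $\epsilon$ is arbitrary, this proves Theorem 1. ∎

### 5.2 Gaussian test vectors

We use two standard estimates. Both concern matrices with independent $N(0,1/d)$ entries.

- For a $d\times d$ matrix and $1\le j\le d/2$, the $(j+1)$st smallest singular value exceeds $c_1j/d$ with probability at most $c_2e^{-c_3j^2}$. The $c_i$ are positive absolute constants (Szarek [Sza91]).
- For a $d\times n$ matrix with $n\ge d$, the smallest singular value is below $\sqrt{n/d}-1-u$ with probability at most $e^{-du^2/2}$ (Davidson and Szarek [DS01]).

If $r>p/8$, then $q^2/(q+r^2)\le81$, and no algorithm can achieve the ratio in Theorem 2 when $c<1/81$. So assume $r\le p/8$. Take $\epsilon=1/10$ and $d=\lfloor p/2\rfloor$, so that $1.9d\le n\le3d$. Draw $U$ with independent $N(0,1/d)$ entries. With probability tending to one, $\Phi_\infty(UU^T)\le9$.

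Put $j=r+\lceil\sqrt{3d/c_3}\rceil$, which is at most $d/2$ for large $p$. There are at most $2^{3d}$ square submatrices $U_B$ of order $d$. By the union bound, with probability tending to one, the $(j+1)$st smallest eigenvalue of every $U_BU_B^T$ is at most $(c_1j/d)^2$.

A nonsingular design of size $d+r$ has information matrix $U_BU_B^T+R$, for some $B$ and some $R\ge0$ of rank at most $r\le j$. By eigenvalue interlacing, its smallest eigenvalue is at most $(c_1j/d)^2$. Consequently

$$
\rho\ge\frac{d^2}{9c_1^2j^2}\ge c_4\frac{q^2}{q+r^2}
$$

for an absolute constant $c_4>0$.

It suffices to generate the entries to accuracy $n^{-10}$, which changes the singular values involved by at most $n^{-9}$. We obtain a randomized polynomial-time reduction, and Theorem 2 follows. ∎

### 5.3 Instances with the largest integrality gap

Take $d=\lfloor p/2\rfloor$, so that $n\ge(2-\epsilon)d+r$. Write $\gamma=\gamma_t(d,r)$, which is finite by (3). Choose an instance $V^0$ in dimension $d$, and a convex combination $\bar S$ of its matrices $v_iv_i^T$, such that

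$$
\mathrm{opt}_t(V^0,d+r)\ge(1-\epsilon)\gamma\,\Phi_t\big((d+r)\bar S\big).
$$

By (3), we can form $U$ from $n$ columns of $V^0$, with repetitions, so that $UU^T\ge(\sqrt n-\sqrt d)^2\bar S$. Every design for $U$ is a design for $V^0$. Hence

$$
\rho\ \ge\ (1-\epsilon)\gamma\,\frac{n-d}{d+r}\cdot\frac{\sqrt n-\sqrt d}{\sqrt n+\sqrt d}
\ \ge\ (1-\epsilon)^2\gamma\,\frac{\sqrt{2-\epsilon}-1}{\sqrt{2-\epsilon}+1}.
$$

As $\epsilon\to0$, the coefficient of $\gamma$ tends to $3-2\sqrt2>1/6$.

Appendix B shows that $U$ can be replaced by a rational matrix of polynomial bit length, at the cost of a factor $1-O(\epsilon)$ in $\rho$. This matrix, and a rational threshold separating the two cases of Theorem 5, depend only on the length of $\varphi$. They can be supplied as advice, which proves Theorem 3. ∎

### 5.4 A recursive complex example

Let $\omega=e^{2\pi\mathrm i/3}$. We define subspaces $Y_\nu\subseteq\mathbf C^{3^\nu}$ and nonzero linear functionals $\ell_\nu$ on them. Start with $Y_0=\mathbf C$ and $\ell_0(y)=y$. For $y=(y^0,y^1,y^2)\in Y_\nu^3$, write $\alpha_j=\ell_\nu(y^j)$, and set

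$$
Y_{\nu+1}=\{y\in Y_\nu^3\mid\alpha_0+\alpha_1+\alpha_2=0\},\qquad
\ell_{\nu+1}(y)=\frac{\alpha_0+\omega\alpha_1+\omega^2\alpha_2}{\sqrt3}.
$$

The dimensions satisfy $d_{\nu+1}=3d_\nu-1$, so $d_\nu=(3^\nu+1)/2$. Eliminating any one $\alpha_i$ gives

$$
\ell_{\nu+1}(y)=\sum_{j\ne i}\frac{\omega^j-\omega^i}{\sqrt3}\,\alpha_j,\tag{7}
$$

in which both coefficients have modulus one.

A single step of this recursion is the familiar configuration of four equiangular lines in $\mathbf C^2$, which also underlies the constant-factor examples of [Nes24]. The point here is that the loss compounds from step to step.

Call a coordinate set $B$ *degenerate* if some nonzero $y\in Y_\nu$ has $y_B=0$ and $\ell_\nu(y)=0$. Every set with at most $d_\nu-2$ elements is degenerate.

**Lemma 2** *Let $B$ be nondegenerate.*

*(i) If $|B|=d_\nu-1$, some $y\in Y_\nu$ has $\ell_\nu(y)=1$, $y_B=0$, and $\|y\|^2\ge2^\nu$.*

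*(ii) If $|B|=d_\nu$, some $y\in Y_\nu$ has $\ell_\nu(y)=1$ and $\|y_B\|^2\le2^{-\nu}$.*

**Proof.** For $\nu=0$ take $y=1$. At level $\nu+1$, split $B$ into blocks $B_0,B_1,B_2$. If one block were degenerate, padding its vector with zeros would show that $B$ is degenerate. So all three blocks are nondegenerate, and each has at least $d_\nu-1$ elements. There are two cases.

*Two blocks have $d_\nu-1$ elements.* This always happens when $|B|=d_{\nu+1}-1$. Place the vectors from (i) in these two blocks, with opposite signs, and place zero in the third. The result lies in $Y_{\nu+1}$, vanishes on $B$, and has squared norm at least $2^{\nu+1}$. By (7), $|\ell_{\nu+1}(y)|=1$. Multiplying by a scalar of modulus one proves (i), and also (ii) in this case.

*The block sizes are $d_\nu-1,d_\nu,d_\nu$, in some order.* Let $i$ index the small block. In the two large blocks use the vectors from (ii), multiplied by scalars of modulus one that make both terms of (7) equal to one. In the small block use the multiple of the vector from (i) that makes $\sum\alpha_j=0$. Then $\ell_{\nu+1}(y)=2$ and $\|y_B\|^2\le2\cdot2^{-\nu}$. Dividing $y$ by two proves (ii). ∎

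**Proof of Theorem 4.** Let the rows of $U$ be an orthonormal basis of $Y_\nu$, with $\nu\ge1$. For $|B|=d_\nu$,

$$
\sigma_{\min}^2(U_B)=\min_{0\ne y\in Y_\nu}\frac{\|y_B\|^2}{\|y\|^2}.
$$

This is zero if $B$ is degenerate, or if two of its blocks have $d_{\nu-1}-1$ elements. Otherwise the block sizes are as in the second case above. Apply Lemma 2 to the three blocks, and scale the vectors so that $\alpha=2$ in the small block and $\alpha=-1$ in each large one. This gives

$$
\|y\|^2\ge4\cdot2^{\nu-1},\qquad\|y_B\|^2\le2\cdot2^{-(\nu-1)}.
$$

Thus $\sigma_{\min}^2(U_B)\le2\cdot4^{-\nu}$, which is (a).

For (b), take the largest $\nu$ with $3^\nu\le p/2$. Let $d=d_\nu$ and $r=0$, and pad $U$ with zero columns to width $n=p-s$. Then $UU^*=I$ and

$$
\rho\ge\tfrac12\,4^\nu\ge\tfrac12(p/6)^\theta>p^\theta/19.5.
$$

After rescaling, the equations defining $Y_\nu$ have coefficients in $\mathbf Q(\omega)$. An orthonormal basis can therefore be computed to accuracy $p^{-10}$ in polynomial time, and this error changes the bound on $\rho$ by a factor $1-o(1)$. Theorem 5, with small $\epsilon$, gives (b). ∎

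## 6 The dual problem

In *column subset selection* we are given a real rational matrix $A$ and an integer $\kappa$. We seek a set $K$ of $\kappa$ columns that minimizes

$$
e(K)=\|A-\Pi_KA\|_F^2,
$$

where $\Pi_K$ is the orthogonal projection onto their span. Deshpande and Rademacher [DR10] give a polynomial-time algorithm with ratio $\kappa+1$. The exact problem is NP-complete (Shitov [Shi21]), and it has no polynomial-time approximation scheme under the unique games conjecture (Çivril [Ç14]). Passing from $V$ to its nullspace closes this gap.

**Theorem 6** *For every $\epsilon>0$, column subset selection, with $\kappa$ part of the input, is NP-hard to approximate within $(1-\epsilon)(\kappa+1)$.*

**Proof.** Use the matrix $V$ of §5.1 with $r=0$. For a basis $B$ of its columns, let $x^B$ be the solution of $Vx=e_1$ supported on $B$. The leading entry of $(V_BV_B^T)^{-1}$ equals $\|x^B\|^2$. By Theorem 5, some basis has $\|x^B\|^2\le(1+\epsilon)/n$ in the satisfiable case, and every basis has $\|x^B\|^2\ge1$ in the unsatisfiable case.

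The nullspace of $V$ has dimension $\kappa=m-s\le p$. Fix one basic solution $x^0$. Let $Z$ be the nullspace basis that has an identity matrix in the corresponding nonbasic rows. Then $\tau$ is a subvector of both $Z\tau$ and $x^0+Z\tau$. Define

$$
A=\begin{bmatrix}x^0&\ LZ\end{bmatrix}^T,\qquad L=\lceil1/\epsilon\rceil.
$$

The matrix $A$ has $\kappa+1$ rows. If $w\ne0$ is orthogonal to the columns in $K$, then $e(K)\ge\|A^Tw\|^2/\|w\|^2$, with equality when these columns are independent.

Let $B$ be the complement of $K$. If $B$ is a basis of $V$, the rows of $Z$ indexed by $K$ are independent. Writing $x^B=x^0+Z\tau$ and taking $w=(1,\tau/L)$, we obtain

$$
\frac{\|x^B\|^2}{1+\|x^B\|^2/L^2}\le e(K)\le\|x^B\|^2.
$$

If $B$ is not a basis, some nonzero $Z\tau$ vanishes on $K$, and $w=(0,\tau/L)$ gives $e(K)\ge L^2$.

The optimal value is therefore at most $(1+\epsilon)/n$ in the satisfiable case, and at least $1/(1+\epsilon)$ otherwise. Since $n\ge(1-\epsilon)p$ and $\kappa+1\le p+1$, the theorem follows after adjusting $\epsilon$. ∎

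## 7 Conclusion

With few measurements, the convex relaxation of an A- or E-optimal design problem can be very optimistic. Theorem 3 shows that, unless NP ⊆ P/poly, every efficient method has a comparable defect in the worst case. The resulting thresholds are sharp for A-optimal design at all polynomial budgets, and sharp up to a constant for E-optimal design when $r\ge\sqrt p$.

Our instances are badly scaled, so the results do not address problems with bounded condition number. They also do not apply to the D criterion, for which rescaling the nuisance parameters does not change the ratio between two designs.

The main question left open is real E-optimal design with $r=o(\sqrt p)$. The example of §5.4 uses three equidistant points in the scalar field, and does not decide the real conjecture (5). By Theorem 3, any improved lower bound on the real integrality gap would give a corresponding hardness result.

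## References

[BX26] N. Bansal and Y. Xu. Hardness of A/E-design under partition constraints. arXiv:2608.05468, 2026.

[Ç14] A. Çivril. Column subset selection problem is UG-hard. *Journal of Computer and System Sciences*, 80, 2014.

[ČH12] M. Černý and M. Hladík. Two complexity results on c-optimality in experimental design. *Computational Optimization and Applications*, 51, 2012.

[ÇM09] A. Çivril and M. Magdon-Ismail. On selecting a maximum volume sub-matrix of a matrix and related problems. *Theoretical Computer Science*, 410:4801–4811, 2009.

[DR10] A. Deshpande and L. Rademacher. Efficient volume sampling for row/column subset selection. In *Proceedings of FOCS*, 2010.

[DS01] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1. North-Holland, 2001.

[GR08] A. Gabizon and R. Raz. Deterministic extractors for affine sources over large fields. *Combinatorica*, 28, 2008.

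[GR09] V. Guruswami and P. Raghavendra. Hardness of solving sparse overdetermined linear systems: a 3-query PCP over integers. *ACM Transactions on Computation Theory*, 1(2), 2009.

[GTZ97] S. A. Goreinov, E. E. Tyrtyshnikov, and N. L. Zamarashkin. A theory of pseudoskeleton approximations. *Linear Algebra and Appl.*, 261:1–21, 1997.

[Kha95] L. Khachiyan. On the complexity of approximating extremal determinants in matrices. *Journal of Complexity*, 11, 1995.

[LMPS18] D. Lokshtanov, P. Misra, F. Panolan, and S. Saurabh. Deterministic truncation of linear matroids. *ACM Transactions on Algorithms*, 14(2), 2018.

[LWZ24] L. C. Lau, R. Wang, and H. Zhou. Experimental design using interlacing polynomials. arXiv:2410.11390, 2024.

[Nes24] Y. Nesterenko. Submatrices with the best-bounded inverses: studying $\mathbb R^{n\times2}$ and $\mathbb C^{n\times2}$. Preprint, 2024.

[NST22] A. Nikolov, M. Singh, and U. Tantipongpipat. Proportional volume sampling and approximation algorithms for A-optimal design. *Mathematics of Operations Research*, 47(2):847–877, 2022.

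[Rag08] P. Raghavendra. Optimal algorithms and inapproximability results for every CSP? In *Proceedings of STOC*, 2008.

[Shi21] Y. Shitov. Column subset selection is NP-complete. *Linear Algebra and Appl.*, 610, 2021.

[SX20] M. Singh and W. Xie. Approximation algorithms for D-optimal design. *Mathematics of Operations Research*, 45(4):1512–1534, 2020.

[Sza91] S. J. Szarek. Condition numbers of random matrices. *Journal of Complexity*, 7:131–149, 1991.

[VBW96] L. Vandenberghe, S. Boyd, and S.-P. Wu. Determinant maximization with linear matrix inequality constraints. Information Systems Laboratory, Stanford University, April 1996.

## A Preserving independence

We construct the matrix $\Gamma$ used in Lemma 1, following the rank extractor of Gabizon and Raz [GR08].

Let $w_0,\ldots,w_m\in\mathbf Z^R$ have entries of absolute value at most $b$, where $b\ge1$ is an integer. Let $\Gamma(x)$ be the $k\times R$ matrix with entries $\Gamma(x)_{il}=x^{il}$, and let $\Gamma_j(x)$ consist of its first $j$ rows.

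Suppose $\tilde W$ consists of $j\le k$ independent vectors from the list. Expand the polynomial $\det(\Gamma_j(x)\tilde W)$ by the Cauchy–Binet formula. By the rearrangement inequality, each set $l_1<\cdots<l_j$ of independent rows of $\tilde W$ contributes a polynomial of degree exactly $\sum_i i\,l_i$. Other sets of rows contribute zero.

Selecting independent rows greedily, from the last row upward, gives a set that is componentwise at least as large as every other independent set of $j$ rows. This set alone attains the highest degree, so the polynomial is nonzero.

Its coefficients are integers of absolute value at most $\binom Rj(j!)^2b^j\le(Rkb)^k$. By Cauchy's bound on the roots of a polynomial, it does not vanish at $x=(Rkb)^k+2$. This value works for all $\tilde W$ simultaneously, and the entries of $\Gamma=\Gamma(x)$ have polynomial bit length.

## B Rational instances

Let $U$ be a real $d\times n$ matrix of rank $d$, with $d+r\le n$. We show that, for fixed small $\epsilon$, there is a rational matrix with entries of bit length $O(\log n)$ whose ratio $\rho$ is at least $(1-O(\epsilon))\rho_t(U,r)$.

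### Bounding the data

Scale $U$ so that $\Sigma=(UU^T)^{-1}$ has $\|\Sigma\|_t=1$. Put

$$
\Sigma'=\Sigma+(\epsilon/d)I,\qquad U'=(\Sigma')^{-1/2}\Sigma^{1/2}U.
$$

Then $1\le\Phi_t(U'U'^T)\le1+\epsilon$ and $\|U'\|_\infty^2\le d/\epsilon$.

Suppose a nonsingular design has information matrix $S$ for $U$ and $S'$ for $U'$, and let $Q=\Sigma^{1/2}S\Sigma^{1/2}$. The eigenvalues of $S^{-1}$ are those of $Q^{-1/2}\Sigma Q^{-1/2}$, and the eigenvalues of $(S')^{-1}$ are those of $Q^{-1/2}\Sigma'Q^{-1/2}$. Hence $\mathrm{opt}_t(U',d+r)\ge\mathrm{opt}_t(U,d+r)$.

If $U'_B$ has maximum absolute determinant, the entries of $(U'_B)^{-1}U'$ have absolute value at most one. Thus $U'U'^T\le dn\,U'_BU_B'^T$, and $\mathrm{opt}_t(U',d+r)\le2n^2$.

### Rounding the entries

As a function of the eigenvalues, $1/\Phi_t$ is nondecreasing and 1-Lipschitz in the maximum norm. This is clear for $t=\infty$, and for finite $t$ its partial derivatives sum to at most one. By Weyl's inequality, $1/\Phi_t$ is 1-Lipschitz in the spectral norm on positive semidefinite matrices.

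Round the entries of $U'$ to accuracy $(\epsilon/n)^7$. Every information matrix formed from at most $n$ columns then changes by $O(\epsilon/n^2)$ in spectral norm. Both $1/\Phi_t(U'U'^T)$ and $1/\mathrm{opt}_t(U',d+r)$ are at least $1/(2n^2)$, so each changes by a factor $1+O(\epsilon)$. This proves the claim.
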